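# Superimposed algorithms with monotone parameters: an exact criterion for uniform fluctuation bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the superimposed algorithm for split equilibrium and fixed point problems in Hilbert spaces has a bound on its ε-fluctuations that is uniform over all normalized consistent problems. For monotone parameters satisfying the usual convergence conditions, such a bound exists if and only if the step sizes satisfy $\alpha_n=O(\alpha_{n+\lceil1/\alpha_n\rceil})$ and both resolvent parameters approach finite limits at the rate $O(\sqrt{\alpha_n})$. The bound is then polynomial in $1/\varepsilon$. Otherwise no bound exists, even for linear problems. With a constant anchor, step sizes halved after long epochs, and the other parameters constant, the worst-case number of fluctuations has exact order $\varepsilon^{-3}$.

**MSC:** 47H09; 47J25; 65K10

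**Keywords:** split equilibrium problem; nonexpansive mapping; superimposed algorithm; fluctuation bound

## 1 Introduction

This article asks which parameters make the strong convergence of superimposed algorithms uniform in the problem being solved. We begin with the background.

### Problem 1: the split equilibrium and fixed point problem

Let $A:H_1\to H_2$ be a bounded linear operator between Hilbert spaces, let $T,S$ be nonexpansive mappings, and let $F,G$ be monotone bifunctions. Extending the split problems of [1, 2], He and Du [3] sought a point of

$$\Gamma=\{x\in \operatorname{Fix}(T)\cap \operatorname{EP}(F): Ax\in \operatorname{Fix}(S)\cap \operatorname{EP}(G)\}.$$

Zhu, Yao, Liou and Yao [4] proposed the iteration (3.1) below, which belongs to the family of viscosity methods [5–7]. It has step sizes $\alpha_n$, averaging weights $\beta_n$, and resolvent parameters $\lambda_n,\gamma_n$. They proved strong convergence under mild conditions on these four sequences. Weaker conditions for related methods appear in [8, 9].

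### Problem 2: quantitative strong convergence

No rate of convergence is valid for all problems, and even computable problems may lack a computable rate [10]. Quantitative work has therefore concentrated on rates of metastability [11–14]. These locate a long interval on which the iterates are nearly constant, but do not limit how often the iterates move afterwards.

A bound on the number of ε-fluctuations does limit this, and is a stronger kind of information [15]. The ergodic averages of a linear contraction on a Hilbert space have $O(\varepsilon^{-2})$ fluctuations, by Jones, Ostrovskii and Rosenblatt [16]. Avigad and Rute [17] asked, in general terms, when a convergence theorem admits a uniform bound of this kind.

### Problem 3: the choice of parameters

We answer this question for the algorithm of [4] when its four parameter sequences are monotone. Under the convergence conditions (C1)–(C3) of Section 3, a uniform bound exists exactly when both of the following hold:

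- **(D1)** $\sup_n \alpha_n/\alpha_{n+\lceil 1/\alpha_n\rceil}<\infty$;
- **(D2)** there are $\lambda_\infty,\gamma_\infty\in(0,\infty)$ with $|\lambda_n-\lambda_\infty|+|\gamma_n-\gamma_\infty|=O(\sqrt{\alpha_n})$.

We know of no earlier criterion of this kind. Condition (D2) comes from superimposing $T$ on a resolvent. The mapping $T$ can cancel a rotation produced by the resolvent, and the remaining dependence on $\lambda_n$ can be amplified into any prescribed continuous angular velocity.

### Special cases

In these examples the unspecified parameters are constant.

1. If $\alpha_n=1/(n+2)$ and $\lambda_n=1+(n+1)^{-a}$ with $a>0$, a uniform bound exists if and only if $a\ge1/2$. Thus the customary hypothesis $\sum|\lambda_{n+1}-\lambda_n|<\infty$ does not suffice.
2. If $\alpha_n=1/((n+2)\log(n+2))$, there is no uniform bound.
3. Let $\alpha_n$ be $(n+2)^{-a}$, $0<a<1$, rounded down to a power of two. With a constant anchor, the worst case has order $\varepsilon^{-3}$. Linear problems started at the anchor have only $O(\varepsilon^{-2})$ fluctuations.

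We do not give a characterization for nonmonotone parameters.

## 2 Preliminaries

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. We shall use

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle. \tag{2.1}$$

**Definition 2.1** A mapping is *nonexpansive* if it is 1-Lipschitz, and a *ρ-contraction* if it is ρ-Lipschitz with $0\le\rho<1$. A bounded linear operator $B$, not necessarily self-adjoint, is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

**Definition 2.2** The *number of ε-fluctuations* $J_\varepsilon(x)$ of a sequence $\{x_n\}$ is the supremum of all $N$ for which there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$ with $\|x_{j_l}-x_{i_l}\|\ge\varepsilon$ for every $l$.

All bifunctions $F:C\times C\to\mathbb R$ are assumed to satisfy:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
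- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

We write $\operatorname{EP}(F)=\{x\in C:F(x,y)\ge0\text{ for all }y\in C\}$.

**Lemma 2.3** ([18]; see also [4, Lemmas 2.5 and 2.6]) *For $r>0$ and $x\in H$ there is a unique $z=U_r^Fx\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Moreover $\operatorname{Fix}(U^F_r)=\operatorname{EP}(F)$, and*

$$\|U^F_rx-U^F_ry\|^2\le\|x-y\|^2-\|(I-U^F_r)x-(I-U^F_r)y\|^2,$$

$$\|U^F_sx-U^F_ry\|\le\|x-y\|+|1-s/r|\,\|y-U^F_ry\|.$$

The next lemma is an analogue, for variational inequalities, of the relaxed quasi-orthogonality of Galerkin solutions [19, 20].

**Lemma 2.4** *Let $V:H\to H$ be μ-strongly monotone and Λ-Lipschitz. Define $\nu\in(0,1)$ by $\tan(\pi\nu/2)=\mu/(2\Lambda)$. Suppose that $z_1,\dots,z_N$ satisfy $\langle Vz_i,z_j-z_i\rangle\ge0$ for $i<j$, and $\|Vz_i\|\|z_j-z_i\|\le R$ for all $i,j$. Then*

$$\sum_{i<N}\Big(\langle Vz_i,z_{i+1}-z_i\rangle+\frac\mu4\|z_{i+1}-z_i\|^2\Big)\le c(\nu)RN^{1-\nu}.$$

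*Proof* For $|\zeta|\le1$ write $(1-\zeta)^\nu=\sum_{m\ge1}a_m(1-\zeta^m)$, where $a_1=\nu$ and $0<a_m=O(m^{-1-\nu})$. Let $\Sigma$ be the cyclic shift on $H^N$. Put $\mathcal D=\sum a_m(I-\Sigma^m)$, with symmetric part $\mathcal D_s$ and skew part $\mathcal D_a$. Set $z=(z_i)$, $v=(Vz_i)$ and $[z]^2=\langle\mathcal D_sz,z\rangle$. The identity

$$\langle\mathcal D_sz,v\rangle=\tfrac12\sum_m a_m\langle z-\Sigma^mz,v-\Sigma^mv\rangle,$$

valid for any two elements of $H^N$, gives $\langle\mathcal D_sz,v\rangle\ge\mu[z]^2$ and $[v]\le\Lambda[z]$.

The discrete Fourier transform diagonalizes $\mathcal D$, with eigenvalues in the sector $|\arg|\le\pi\nu/2$. Hence $|\langle\mathcal D_az,v\rangle|\le\tan(\pi\nu/2)[z][v]\le\frac\mu2[z]^2$. With indices modulo $N$, we obtain

$$\frac{\mu\nu}4\sum_{i<N}\|z_{i+1}-z_i\|^2\le\frac\mu2[z]^2\le\sum_ma_m\sum_i\langle Vz_i,z_i-z_{i+m}\rangle .$$

The terms with $i+m\le N$ are nonpositive, and of these we keep only those with $m=1$. The terms with $i+m>N$ total at most $R\sum_m a_m\min(m,N)=O(RN^{1-\nu})$. □

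Now let $\alpha_n\in(0,1)$ be nonincreasing, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put $\tau_n=\sum_{j<n}\alpha_j$.

**Definition 2.5** A positive nondecreasing sequence $\{r_n\}$ is *tempered*, with rate $\chi>0$, if there is a constant $\kappa$ such that $r_m\le \kappa e^{\chi(\tau_m-\tau_n)}r_n$ for all $n\le m$.

**Lemma 2.6** *(i) The sequence $\{1/\alpha_n\}$ is tempered if and only if (D1) holds.*

*(ii) If $\{r_n\}$ is not tempered, there is a sequence of pairs $n<m$ along which $n\to\infty$, $\tau_m-\tau_n\to0$ and $r_m/r_n\to\infty$.*

*Proof* (i) Put $n^+=n+\lceil1/\alpha_n\rceil$. Since $\tau_{n^+}-\tau_n\le2$, temperedness implies (D1). Conversely, if $\alpha_n\le\kappa\alpha_{n^+}$ for all $n$, then $\tau_{n^+}-\tau_n\ge1/\kappa$. So at most $1+\kappa(\tau_m-\tau_n)$ applications of $n\mapsto n^+$ are needed to reach or pass $m$. Thus $\alpha_n\le\kappa^{1+\kappa(\tau_m-\tau_n)}\alpha_m$.

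(ii) Otherwise there is $k$ such that $r_m\le kr_n$ whenever $m\ge n\ge k$ and $\tau_m-\tau_n\le1/k$. Once $\alpha_n\le1/(2k)$, every interval $[n,m]$ splits into at most $1+2k(\tau_m-\tau_n)$ such pieces. The finitely many earlier indices affect only the constant, so $\{r_n\}$ is tempered. □

## 3 Main results

Let $C\subset H_1$ and $D\subset H_2$ be nonempty closed convex sets, carrying bifunctions $F$ and $G$. Let $T:C\to C$ and $S:D\to D$ be nonexpansive. Let $A:H_1\to H_2$ be bounded and linear, and let $\delta>0$ satisfy $\delta\|A\|^2<1$. Let $B$ be strongly positive on $H_1$ with coefficient $\bar\gamma$, let $\sigma>0$, and let $f$ be a ρ-contraction. We take $f$ to be defined on all of $H_1$, because the iterates may leave $C$. Put $V=B-\sigma f$.

**Algorithm 3.1** ([4]) Given $x_0\in H_1$, set

$$x_{n+1}=\alpha_n\sigma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)TU^F_{\lambda_n}\big(x_n+\delta A^*(SU^G_{\gamma_n}-I)Ax_n\big). \tag{3.1}$$

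For $0<\mu\le L$, let $\mathcal P(\mu,L)$ be the class of all such problems with $\bar\gamma-\sigma\rho\ge\mu$ and $\|B\|\le L$ for which some $x^*\in\Gamma$ satisfies

$$\|x_0-x^*\|\le1,\qquad\|Vx^*\|\le1 .$$

When $\Gamma\neq\emptyset$, this normalization can always be reached by scaling.

A problem is *anchored* if $B=I$ and $\sigma f$ is a constant $u$. It is *linear* if $C=H_1$, $D=H_2$, the maps $T,S$ are linear, and each bifunction has the form $\langle Kx,y-x\rangle$ with $K$ bounded and skew-adjoint. The resolvent of such a bifunction is $(I+rK)^{-1}$.

We impose the following conditions. The first three are those of [4], except that $\beta_n$ may be zero or tend to zero.

- (C1) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $\beta_n\in[0,1)$ and $\limsup\beta_n<1$;
- (C3) $\inf\lambda_n>0$, $\inf\gamma_n>0$, $\lambda_{n+1}/\lambda_n\to1$ and $\gamma_{n+1}/\gamma_n\to1$;
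- (C4) each of the four sequences is monotone.

**Theorem 3.2** *Under (C1)–(C4), the following are equivalent.*

*(a) Conditions (D1) and (D2) hold.*

*(b) For all $0<\mu\le L$ there are constants $c,r$ such that $J_\varepsilon(x)\le c\varepsilon^{-r}$ for every $\varepsilon\in(0,1]$ and every problem in $\mathcal P(\mu,L)$.*

*(c) The numbers $J_{1/2}(x)$ have a common bound over all finite-dimensional anchored linear problems in $\mathcal P(1,1)$.*

*If these statements fail, then for every function $\Psi:(0,1]\to\mathbb N$ there is a single anchored linear problem in $\ell^2$ with $J_\varepsilon(x)\ge\Psi(\varepsilon)$ for arbitrarily small $\varepsilon$.*

*Proof* Clearly (b) implies (c). Steps 1–5 prove that (a) implies (b), and Steps 6–9 prove that (c) implies (a). In Steps 1–5, the constants in $\lesssim$ and $O(\cdot)$ depend on $\mu$, $L$ and the parameter sequences, but not on the problem.

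**Step 1: basic estimates.** Put

$$Y_\gamma=I+\delta A^*(SU^G_\gamma-I)A,\qquad W_{\lambda,\gamma}=TU^F_\lambda Y_\gamma,$$

$$E_{\lambda,\gamma}x=\big((I-U^F_\lambda)Y_\gamma x,\ \sqrt\delta\,(I-U^G_\gamma)Ax\big).$$

Let $d=x-y$ and $e=SU^G_\gamma Ax-SU^G_\gamma Ay-Ad$. Since $\delta\|A\|^2<1$,

$$\|Y_\gamma x-Y_\gamma y\|^2\le\|d\|^2+\delta\big(\|Ad+e\|^2-\|Ad\|^2\big).$$

Dropping subscripts, Lemma 2.3 gives $\|Wx-Wy\|^2\le\|x-y\|^2-\|Ex-Ey\|^2$. Hence $M=I-W$ satisfies

$$\langle Mx-My,x-y\rangle\ge\tfrac12\|Ex-Ey\|^2. \tag{3.2}$$

The same lemma gives

$$\|W_{\lambda',\gamma'}x-W_{\lambda,\gamma}x\|\le\big(|1-\lambda'/\lambda|+|1-\gamma'/\gamma|\big)\|E_{\lambda,\gamma}x\|. \tag{3.3}$$

For all parameter values, $Mx^*=0$ and $Ex^*=0$.

A subscript $n$ will refer to $(\lambda_n,\gamma_n)$. With $b_n=1-\beta_n$ and $t_n=\alpha_n/b_n$, the algorithm reads $x_{n+1}=\Phi_nx_n$, where

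$$\Phi_nx=x-\alpha_nVx-(b_nI-\alpha_nB)M_nx. \tag{3.4}$$

Since $\|I-tB\|\le1-t\bar\gamma+t^2L^2/2$, formula (3.1) shows that $\Phi_n$ has Lipschitz constant at most $1-\mu\alpha_n+O(\alpha_n^2)$. Also $\|\Phi_nx^*-x^*\|\le\alpha_n$. Therefore $\|x_n-x^*\|\lesssim1$.

Now assume (a), and let $W,M,E$ refer to $(\lambda_\infty,\gamma_\infty)$. By Lemma 2.6, $\{1/\alpha_n\}$ is tempered with some rate $\chi$. Fix $\mu_0\in(0,\mu)$, choosing $\mu_0>\chi$ if $\chi<\mu$.

Discarding a fixed number of initial steps changes $J_\varepsilon$ by at most that number. So we may assume, for all $n$, that $\Phi_n$ is $(1-\mu_0\alpha_n)$-Lipschitz, that $\mu_0\alpha_n\le1/2$, and that $t_n\le1$. We have

$$\alpha_n\lesssim\alpha_{n+1},\qquad e^{-(\tau_n-\tau_m)}\lesssim(\alpha_n/\alpha_m)^{1/\chi}\quad(m\le n). \tag{3.5}$$

Put $\omega_n=|\lambda_{n+1}-\lambda_n|+|\gamma_{n+1}-\gamma_n|$ and $\Delta_n=|\beta_{n+1}-\beta_n|$. By (C4) and (D2),

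$$\sum_n\Delta_n\lesssim1,\qquad\sum_{j\ge n}\omega_j\lesssim\sqrt{\alpha_n}. \tag{3.6}$$

We call the interval $I_k=\{n:2^{-k-1}<\alpha_n\le2^{-k}\}$ the $k$th *level*.

**Step 2: reference points.** As in Browder's approximating curve [21], let $z_k$ be the unique zero of the strongly monotone Lipschitz map $M+2^{-k}V$, for $k\ge0$. Taking $y=x^*$ in (3.2) gives $\|z_k-x^*\|\le1/\mu$ and $Ez_k\to0$. For $i<j$, (3.2) also gives

$$(2^{-i}-2^{-j})\langle Vz_i,z_j-z_i\rangle\ge2^{-j}\mu\|z_i-z_j\|^2+\tfrac12\|Ez_i-Ez_j\|^2 .$$

In particular, $w_k=\langle Vz_k,z_{k+1}-z_k\rangle$ satisfies

$$w_k\ge\mu\|z_{k+1}-z_k\|^2+2^k\|Ez_{k+1}-Ez_k\|^2. \tag{3.7}$$

Apply Lemma 2.4, with $\Lambda=2L$, to the endpoints of $N$ fluctuations of $\{z_k\}$, or of $N$ pairs $(k,k+1)$ with $w_k\ge\varepsilon^2$. In either case $N\varepsilon^2\lesssim N^{1-\nu}$. Since also $w_k\lesssim1$, the exponent $p=1+2/\nu$ satisfies

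$$J_\varepsilon(z)\lesssim\varepsilon^{-p},\qquad\sum_kw_k^{p/2}\lesssim1. \tag{3.8}$$

For anchored problems (3.8) holds with $p=2$, by telescoping

$$\|z_j-u\|^2-\|z_i-u\|^2=2\langle Vz_i,z_j-z_i\rangle+\|z_j-z_i\|^2.$$

Set $a=\min\{1/2,\mu_0/(4\chi)\}$ and

$$\eta_k=2^{-ak}+\sum_j2^{-a|j-k|}\sqrt{w_j}.$$

Then $\eta_i\le2^{a|i-k|}\eta_k$, and $\sum\eta_k^p\lesssim1$ by Young's convolution inequality. From (3.7) and $Ez_k\to0$,

$$2^{-k}+\sqrt{w_k}+\|z_{k+1}-z_k\|+2^{k/2}\|Ez_k\|\lesssim\eta_k. \tag{3.9}$$

**Step 3: tracking.** We claim that

$$\|x_n-z_k\|\lesssim\eta_k\qquad(n\in I_k). \tag{3.10}$$

Write $t_n=\theta_l2^{-l}+\theta_{l+1}2^{-l-1}$ as a convex combination. Then $|l-k|\lesssim1$. Put $y_n=\theta_lz_l+\theta_{l+1}z_{l+1}$.

For $j\in\{l,l+1\}$, (3.3), (D2) and (3.9) give $M_nz_j=-2^{-j}Vz_j+O(\alpha_n\eta_k)$. By (3.4),

$$\Phi_nz_j-z_j=b_n(2^{-j}-t_n)Vz_l+O(\alpha_n\eta_k).$$

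Thus (2.1) yields

$$\begin{aligned}\|x_{n+1}-z_j\|^2\le{}&(1-\mu_0\alpha_n)^2\|x_n-z_j\|^2+2b_n(2^{-j}-t_n)\langle Vz_l,x_{n+1}-z_j\rangle\\&+O(\alpha_n\eta_k)\|x_{n+1}-z_j\|.\end{aligned}$$

Average these two inequalities with the weights $\theta_j$. In the inner products $x_{n+1}$ cancels, leaving $2b_n\theta_{l+1}(t_n-2^{-l-1})w_l=O(\alpha_n\eta_k^2)$. Moreover, $\sum_j\theta_j\|x-z_j\|^2-\|x-y_n\|^2$ is nonnegative and independent of $x$. Absorbing the last term by Young's inequality, we get

$$\|x_{n+1}-y_n\|^2\le(1-\mu_0\alpha_n)\|x_n-y_n\|^2+O(\alpha_n\eta_k^2).$$

Let $k(m)$ denote the level of $m$. Induction and Minkowski's inequality give

$$\begin{aligned}\|x_n-y_n\|\lesssim{}&e^{-\mu_0\tau_n/2}+\Big(\sum_{m<n}e^{-\mu_0(\tau_n-\tau_m)}\alpha_m\eta_{k(m)}^2\Big)^{1/2}\\&+\sum_{m<n}e^{-\mu_0(\tau_n-\tau_m)/2}\|y_{m+1}-y_m\|.\end{aligned}$$

By (3.5), the first term is $O(2^{-ak})$. The second is $O(\eta_k)$, because $\eta_{k(m)}^2\lesssim e^{\mu_0(\tau_n-\tau_m)/2}\eta_k^2$.

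For the third, note that $\sum_{m\in I_i}|t_{m+1}-t_m|\lesssim2^{-i}$, and that the interpolation defining $y_m$ has slope $O(2^i\eta_i)$ in this range. So the third term is $\lesssim\sum_{i\le k}2^{-2a(k-i)}\eta_i\lesssim\eta_k$. Since $\|y_n-z_k\|\lesssim\eta_k$, (3.10) follows.

**Step 4: lengths of orbits.** Let $\tilde x_{n+1}=\Phi_n\tilde x_n$ for $n\ge m$, with $\|\tilde x_n-x^*\|\lesssim1$. Put $d_n=\|\tilde x_{n+1}-\tilde x_n\|$. By (3.4) and (3.2), both $\|M_n\tilde x_n\|$ and $\|E_n\tilde x_n\|^2$ are $O(d_n+\alpha_n)$. Estimating $\Phi_{n+1}\tilde x_n-\Phi_n\tilde x_n$ by (3.3), we obtain

$$d_{n+1}\le(1-\mu_0\alpha_{n+1})d_n+O\big(\alpha_n-\alpha_{n+1}+\Delta_n(d_n+\alpha_n)+\omega_n\sqrt{d_n+\alpha_n}\big). \tag{3.11}$$

As $\sum\Delta_n\lesssim1$, this implies

$$d_n\lesssim e^{-\mu_0(\tau_n-\tau_m)}d_m+\sum_{j=m}^{n-1}e^{-\mu_0(\tau_n-\tau_j)}\big(\alpha_j-\alpha_{j+1}+\Delta_j\alpha_j+\omega_j\sqrt{d_j+\alpha_j}\big). \tag{3.12}$$

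Suppose $d_m\lesssim\alpha_m$. By (3.6) and (3.12), the number $\bar d=\alpha_m+\max_{m\le j\le n}d_j$ satisfies $\bar d\lesssim\alpha_m+\sqrt{\alpha_m\bar d}$. So $d_n\lesssim\alpha_m$ for all $n\ge m$. Summing (3.11) now gives $\sum_{n\ge m}\alpha_{n+1}d_n\lesssim\alpha_m$. Hence

$$\sum_{n\in I_k,\ n\ge m}d_n\lesssim2^k\alpha_m. \tag{3.13}$$

**Step 5: counting.** Let $n'$ be the first index of a nonempty level $I_k$. For a small constant $c_1>0$, take the largest $m\le n'$ with $e^{-\mu_0(\tau_{n'}-\tau_m)}\le c_1\varepsilon$. Start $\tilde x$ at time $m$ from the fixed point of $\Phi_m$. This orbit stays within $1/\mu_0$ of $x^*$ and has $d_m=0$. By contractivity it is within $\varepsilon/4$ of $x$ on $I_k$. If no such $m$ exists, take $m=0$ and $\tilde x=x$.

In both cases temperedness gives $2^k\alpha_m\lesssim\varepsilon^{-\chi/\mu_0}$. By (3.13), the level contains $O(\varepsilon^{-1-\chi/\mu_0})$ fluctuations.

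Call $I_k$ *active* if $\|x_n-z_k\|\ge\varepsilon/3$ for some $n\in I_k$. By (3.10), there are $O(\varepsilon^{-p})$ active levels. At most two fluctuations have exactly one endpoint in a given level. Fluctuations with both endpoints in inactive levels give $\varepsilon/3$-fluctuations of $\{z_k\}$. Therefore

$$J_\varepsilon(x)\lesssim\varepsilon^{-p-1-\chi/\mu_0},$$

which proves (b).

**Step 6: necessity of (D1).** Assume (c). Our *test problems* are anchored linear problems on $H_1=H_2=\mathbb C^d$, regarded as a real space, with $A=I$, $\delta=1/2$, $x_0=u$, $\|u\|=1$ and $x^*=0$. If $S=I$ and $G=0$, then (3.1) becomes

$$x_{j+1}=\alpha_ju+(1-\alpha_j)x_j+c_j(R_j-I)x_j, \tag{3.14}$$

where $R_j=T(I+\lambda_jK)^{-1}$ and $c_j=b_j-\alpha_j$.

If instead $T=I$ and $F=0$, we get (3.14) with $R_j=S(I+\gamma_jK)^{-1}$ and $c_j=(b_j-\alpha_j)/2$. It therefore suffices to treat $\{\lambda_j\}$. For large $j$ we have $0<\underline c\le c_j\le1-\alpha_j$, and the step (3.14) is a $(1-\alpha_j)$-contraction. By Step 1, all test orbits have a common bound.

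Let $\ell_j\equiv1$, or let $\ell_j=\lambda_j$ if this sequence is nondecreasing. We claim that $\{\ell_j/\alpha_j\}$ is tempered. If it is not, take pairs $n<m$ from Lemma 2.6(ii), and put

$$\varrho^2=\frac{\ell_m/\alpha_m}{\ell_n/\alpha_n}\to\infty,\qquad h=\frac{\alpha_n}{\varrho\ell_n}.$$

Take $d=1$, $u=1$ and $R_j=(1-\mathrm ih\ell_j)^{-1}$. In the first case this is realized by $T=(1-\mathrm ih)^{-1}$ and $K=0$, and in the second by $T=I$ and $K=-\mathrm ih$.

For $j\le n$ we have $h\ell_j\le\alpha_j/\varrho$, so $x_n=1+O(1/\varrho)$. For $j\ge m$ we have $h\ell_j\ge\varrho\alpha_j$. Fix $\Theta>0$, and let $m'$ be the least index with $\sum_{j=n}^{m'}h\ell_j>\Theta$. Then

$$\tau_{m'}-\tau_n\le\tau_m-\tau_n+\Theta/\varrho\to0.$$

Also $h\ell_{m'}\to0$. Indeed, fix $k$ and use $\ell_{j+1}/\ell_j\to1$. If $m'-n<k$, then $h\ell_{m'}\le(1+o(1))h\ell_n\to0$. Otherwise $(k-o(1))h\ell_{m'}\le\Theta$.

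For $n\le j\le m'$ we thus have

$$x_{j+1}=e^{\mathrm ic_jh\ell_j}x_j+O(\alpha_j+h^2\ell_j^2),$$

and the errors sum to $o(1)$. The orbit follows the unit circle, in steps of size $o(1)$, through an angle of at least $\underline c\Theta$. As $\Theta$ is arbitrary, this contradicts (c).

Hence (D1) holds. A nonincreasing $\{\lambda_j\}$ is bounded above and away from zero, so in either case

$$|\log(\lambda_m/\lambda_n)|\lesssim1+\tau_m-\tau_n\qquad(n\le m). \tag{3.15}$$

**Step 7: prescribing the angular velocity.** Consider a sequence of intervals $[n,m]$ along which

$$n\to\infty,\qquad\alpha_n/\alpha_m=O(1),\qquad|\log(\lambda_m/\lambda_n)|/\sqrt{\alpha_n}\to\infty. \tag{3.16}$$

On each of them, $\phi_j=(\lambda_j-\lambda_n)/(\lambda_m-\lambda_n)$ increases from 0 to 1. Given a continuous $\Omega:[0,1]\to\mathbb R$, define

$$X_n=1,\qquad X_{j+1}=\alpha_j+(1-\alpha_j)e^{\mathrm i\theta_j}X_j,\qquad\theta_j=c_j\alpha_n\Omega(\phi_j).$$

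Then $|X_j|\le1$, and for $i\le j$,

$$|X_j-e^{\mathrm i(\theta_i+\dots+\theta_{j-1})}X_i|\le2(\tau_j-\tau_i). \tag{3.17}$$

We claim that every sufficiently late interval admits a test problem with

$$\|x_j-X_ju\|\le\tfrac1{20}+\kappa_0e^{-(\tau_j-\tau_n)}\qquad(n\le j\le m), \tag{3.18}$$

where $\kappa_0$ depends only on the parameter sequences.

A uniform change of size $\epsilon$ in $\Omega$ changes $X_j$ by $O(\epsilon)$. So it suffices to treat real polynomials $\Omega(\phi)=\sum_{l=0}^qa_l\phi^l$, with an arbitrarily small error in place of $1/20$. We realize $\Omega$ as a Schur complement of a symmetric linear pencil, a device from realization theory (compare [22]). We then make the auxiliary coordinates small by scaling, as in adiabatic elimination.

Let $a=(a_0,\dots,a_q)^\top$, and let $Z$ be the shift on $\mathbb C^{q+1}$ with $Ze_l=e_{l+1}$ and $Ze_q=0$. For large $\varrho$ put

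$$\mathcal H(\phi)=\begin{pmatrix}0&\varrho a^\top/2&\varrho e_0^\top\\ \varrho a/2&0&-\varrho^2(I-\phi Z^\top)\\ \varrho e_0&-\varrho^2(I-\phi Z)&0\end{pmatrix},\qquad v(\phi)=\begin{pmatrix}1\\ \varrho^{-1}(I-\phi Z)^{-1}e_0\\ (2\varrho)^{-1}(I-\phi Z^\top)^{-1}a\end{pmatrix}.$$

Let $u=(1,0,0)^\top$. Since $(I-\phi Z)^{-1}e_0=(1,\phi,\dots,\phi^q)^\top$, we have on $[0,1]$

$$\mathcal H(\phi)v(\phi)=\Omega(\phi)u,\qquad\|v(\phi)-u\|+\|v'(\phi)\|=O(1/\varrho).$$

Write $\mathcal H(\phi)=\mathcal H_0+\phi\mathcal H_1$, and choose

$$K=-\frac{\mathrm i\alpha_n\mathcal H_1}{\lambda_m-\lambda_n},\qquad T=\exp(\mathrm i\alpha_n\mathcal H_0+\lambda_nK).$$

Then $K$ is skew-adjoint and $T$ is unitary. For fixed $\varrho$, (3.16) gives $\lambda_j\|K\|=o(\sqrt{\alpha_n})$ uniformly on $[n,m]$. Expansion to first order therefore yields

$$R_j=I+\mathrm i\alpha_n\mathcal H(\phi_j)+o(\alpha_n).$$

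It follows that the step (3.14) maps $X_jv(\phi_j)$ to

$$X_{j+1}v(\phi_j)+(\alpha_j+\mathrm i\theta_jX_j)\big(u-v(\phi_j)\big)+o(\alpha_j).$$

This differs from $X_{j+1}v(\phi_{j+1})$ by $O((\alpha_j+\phi_{j+1}-\phi_j)/\varrho)+o(\alpha_j)$. The steps are $(1-\alpha_j)$-contractions and the increments of $\phi_j$ sum to 1, so the accumulated error is $O(1/\varrho)+o(1)$. The initial error is bounded and decays like $e^{-(\tau_j-\tau_n)}$. This proves (3.18).

**Step 8: variation on short intervals.** Let $n_k$ be the least index with $\tau_{n_k}\ge k/20$. We claim that

$$g_k=|\log(\lambda_{n_{k+1}}/\lambda_{n_k})|/\sqrt{\alpha_{n_k}}$$

is bounded. By Step 6, $g_k\lesssim\kappa^k$ for some $\kappa>1$.

Suppose that $\{g_k\}$ is unbounded. For $k_0$ with $g_{k_0}$ large, choose $k$ maximizing $g_k(2\kappa)^{-|k-k_0|}$. This produces indices $k\to\infty$ with $g_k\to\infty$ and $g_i\le(2\kappa)^{|i-k|}g_k$ for all $i$.

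Fix $l$ with $\kappa_0e^{-l/20}<1/20$. The intervals $[n,m]=[n_{k-l},n_{k+2}]$ satisfy (3.16), and on them $\alpha_j$ and $\lambda_j$ vary by bounded factors. By the choice of $k$, the difference $\phi_{n_{k+1}}-\phi_{n_k}$ is therefore bounded away from zero. Along a subsequence there are fixed numbers $\phi_\pm$ with

$$\phi_{n_k}\le\phi_-<\phi_+\le\phi_{n_{k+1}}.$$

Take $\Omega=0$ on $[0,\phi_-]$ and $\Omega=\Theta$ on $[\phi_+,1]$. Then $X_{n_k}=1$. By (3.17) and (3.18), on $[n_{k+1},m]$ the orbit stays within $3/10+o(1)$ of a point moving on the unit circle of $\mathbb Cu$. That point turns, in steps of size $o(1)$, through an angle of at least $\underline c\Theta/21$. Each half-turn gives a $1/2$-fluctuation. For large $\Theta$ this contradicts (c).

**Step 9: necessity of (D2).** We claim that

$$|\log(\lambda_m/\lambda_n)|\lesssim\sqrt{\alpha_n}\quad\text{whenever }n<m\text{ and }\alpha_{m-1}>\alpha_n/2. \tag{3.19}$$

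Otherwise some sequence of these intervals satisfies (3.16). By (C3) we can shorten them so that also $|\log(\lambda_m/\lambda_n)|\le1$. By Step 8, $\phi_j$ then increases by $o(1)$ over any stretch of bounded τ-length. So the τ-time that it spends in a fixed nondegenerate subinterval of $[0,1]$ tends to infinity.

Choose $2N$ disjoint closed subintervals, and let $\Omega$ take the values $0$ and $200/\underline c$ on them alternately, beginning with 0. At the end of each passage with $\Omega=0$ we have $X_j=1+o(1)$. In each of the other passages a full turn takes τ-time less than $1/20$, so (3.17) gives an index with $\operatorname{Re}X_j\le1/10$. At all these indices $\tau_j-\tau_n\to\infty$. By (3.18), $J_{1/2}(x)\ge N$, which contradicts (c).

Thus (3.19) holds. Summing it over successive halvings of the step size gives $|\log(\lambda_j/\lambda_n)|\lesssim\sqrt{\alpha_n}$ for all $j>n$. This proves (D2).

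Finally, suppose that (a) fails. Steps 6–9 supply test problems with $\|K\|\le1$ and arbitrarily large $J_{1/2}$. For each $k\ge1$ choose one, with anchor $u_k$, such that $J_{1/2}\ge\Psi(2^{-k-1})$. Their direct sum, with anchor and initial point $\bigoplus_k2^{-k}u_k$, satisfies $J_\varepsilon\ge\Psi(\varepsilon)$ at every $\varepsilon=2^{-k-1}$. □

For anchored problems with step-decay schedules we can determine the exponent.

**Theorem 3.3** *(i) Assume (C1)–(C4) and (D2), and let $\{1/\alpha_n\}$ be tempered with a rate $\chi<1$. Then $J_\varepsilon(x)\le c\varepsilon^{-3}$ for all $\varepsilon\in(0,1]$ and all anchored problems in $\mathcal P(1,1)$.*

*(ii) Let $\beta_n=\beta\in[0,1)$, and let $\lambda_n,\gamma_n$ be constant. Let $\alpha_n=2^{-k}$ on consecutive epochs $k=1,2,\dots$ of lengths $N_k$, where $2^{-k}N_k\to\infty$. Then the supremum of $J_\varepsilon(x)$ over the anchored problems in $\mathcal P(1,1)$ has exact order $\varepsilon^{-3}$ as $\varepsilon\to0$.*

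*Proof* (i) Use the notation of Steps 1–5, with $p=2$ and $\mu_0>\chi$. Apply (3.12) to $x$ itself with $m=0$, and put $\bar d=1+\max_{j\le n}d_j/\alpha_j$. By (3.5) and (3.6), for an index in $I_k$ the terms from $I_i$ contribute

$$O\big(2^{-(k-i)\mu_0/\chi}\,2^{-i}\sqrt{\bar d}\big),$$

and the initial term is $O(2^{-k})$. Summing over $i\le k$ gives $\bar d\lesssim\sqrt{\bar d}$, so $d_n\lesssim\alpha_n$. By (3.13), the orbit has length $O(1)$ on each level. The count in Step 5 now gives $O(\varepsilon^{-3})$.

(ii) The sequence $\{1/\alpha_n\}$ is tempered with every positive rate, so (i) gives the upper bound. For the lower bound we construct one trajectory with about $\varepsilon^{-1}$ fluctuations, and join about $\varepsilon^{-2}$ copies of it.

**One trajectory.** In $\mathcal K=L^2(\mathbb R)\oplus\mathbb Re_0$ put

$$\xi_s(r)=2(r-s)e^{-(r-s)}\mathbf 1_{r>s},\qquad\varphi(r)=\tfrac98e^{-r/2}\mathbf 1_{r>0}.$$

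The curve $s\mapsto\xi_s$ has a uniformly continuous derivative $\xi_s'$. We have $\|\xi_s\|=\|\xi'_s\|=1$ and $\langle\xi_s',\xi_{s'}\rangle=-\langle\xi_s,\xi'_{s'}\rangle$. For $s\ge0$,

$$\langle\xi_s,\xi_0\rangle=(1+s)e^{-s},\qquad\langle\xi_s,\xi_0'\rangle=se^{-s},\qquad\langle\xi_s,\varphi\rangle=e^{-s/2}.$$

Let $P\ge10$ be a large absolute constant, and let $\varepsilon\le1/(10P)$. Define

$$v=-\tfrac12\xi_0'+P\varepsilon\varphi+v_0e_0,\qquad q=64\varepsilon\varphi+q_0e_0,$$

choosing $v_0>0$ so that $\|v\|=1$, and $q_0$ so that $\langle v,q\rangle=P\varepsilon^2$. Then $v_0\ge1/2$ and $\|q\|=O(\varepsilon)$. The implied constants here and in the proof of (3.20)–(3.22) do not depend on $P$.

For $t\ge0$ and $s=t/(16\varepsilon)$, set

$$\zeta(t)=e^{-t}(q+\varepsilon\xi_s),\qquad y=\zeta(0)-\zeta,\qquad g=y+\dot y=\zeta(0)-\tfrac1{16}e^{-t}\xi_s'.$$

We claim that

$$\langle g(t)-g(t'),y(t)-y(t')\rangle\le0, \tag{3.20}$$

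$$\langle v,y\rangle\ge0,\qquad\langle g,y\rangle\le\tfrac14\langle v,y\rangle, \tag{3.21}$$

$$\kappa\langle v,\zeta\rangle+\langle g,\zeta\rangle\ge\|\zeta(0)\|\|\zeta\|\qquad(\tfrac14\le\kappa\le2). \tag{3.22}$$

By skew-symmetry, the left side of (3.20) equals

$$-2\varepsilon(e^{-t}-e^{-t'})(e^{-t-s/2}-e^{-t'-s'/2})\le0.$$

Next,

$$\langle v,\zeta\rangle=e^{-t}\big(P\varepsilon^2(1+e^{-s/2})-\tfrac\varepsilon2se^{-s}\big),$$

and hence

$$\langle v,y\rangle\ge P\varepsilon^2(1-e^{-s/2})+\tfrac\varepsilon2se^{-t-s}.$$

On the other hand,

$$\langle g,y\rangle=\langle\zeta(0),y\rangle+2\varepsilon(1-e^{-t})e^{-t-s/2}+\tfrac\varepsilon{16}se^{-t-s}.$$

The first two terms are $O(\varepsilon^2\min\{s,1\})$. So (3.21) holds for large $P$.

Finally, $\langle g,\zeta\rangle=\langle\zeta(0),\zeta\rangle+2\varepsilon e^{-2t-s/2}$. The left side of (3.22) minus the right side is thus at least

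$$e^{-t}\big(\tfrac14P\varepsilon^2-O(\varepsilon^2)+\varepsilon(2e^{-t-s/2}-se^{-s})\big).$$

This is nonnegative for large $P$, because $t\le s/4$ and $se^{-s/4}<2$.

**Joining the copies.** Put $a=\langle v,\zeta(0)\rangle=2P\varepsilon^2$, $w=\zeta(0)-av$ and $N=\lfloor1/(16a)\rfloor$. Let $H$ be the orthogonal sum of $\mathbb Rv$ and $N$ copies of $v^\perp$. Let $\iota_k:\mathcal K\to H$ be the isometry that fixes $v$ and maps $v^\perp$ onto its $k$th copy.

Set $u=-v$ and $z_k=\sum_{i=1}^k\iota_i\zeta(0)$. For $1\le k\le N$ define

$$X_k(t)=z_{k-1}+\iota_ky(t),\qquad Q_k=\dot X_k+X_k-u=v+z_{k-1}+\iota_kg.$$

Also put $X_0=0$ and $Q_0=v$. For $k\ge1$ the curve $X_k$ runs from $z_{k-1}$ to $z_k$. For every $k$ we have $15/16\le\langle Q_k,v\rangle\le9/8$.

We show that the pairs $(X_k(t),-2^{-k}Q_k(t))$, together with $(z_N,0)$, form a monotone set. For equal $k$ this is (3.20). For $k<j$ write

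$$X_j(t')-X_k(t)=\iota_k\zeta(t)+\sum_{k<i<j}\iota_i\zeta(0)+\iota_jy(t'),$$

omitting the first term if $k=0$. Put $\pi_k=\langle Q_k(t),v\rangle$ and $\pi_j=\langle Q_j(t'),v\rangle$. Pair $2^{-k}Q_k(t)-2^{-j}Q_j(t')$ with the three kinds of terms. Up to positive factors, the results are

$$\big(1+(k-1)a-2^{k-j}\pi_j\big)\langle v,\zeta(t)\rangle+\langle g(t),\zeta(t)\rangle-2^{k-j}\langle w,\zeta(t)\rangle,$$

$$(\pi_k-2^{k-j}\pi_j)a-2^{k-j}\|w\|^2,$$

$$\big(2^{j-k}\pi_k-1-(j-1)a\big)\langle v,y(t')\rangle-\langle g(t'),y(t')\rangle.$$

The first is nonnegative by (3.22), and the third by (3.21). The second is at least $3a/8-O(\varepsilon^2)$, which is nonnegative for large $P$. For the pair $(z_N,0)$, the same computation applies with $j=N+1$, with the contributions of $Q_j$ and the third term omitted.

Extend this set to a maximal monotone operator $\mathcal M$. By Minty's theorem [23], each resolvent $(I+h\mathcal M)^{-1}$ is nonexpansive and defined on all of $H$. It fixes $z_N$, and $\|z_N-u\|\le2$ for large $P$.

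Sample $X_k$ at those $s=0,1,2,\dots$ for which $t\le1$. For small $\varepsilon$, consecutive samples are at distance at least

$$e^{-1}\sqrt{2-4/e}\;\varepsilon-O(\varepsilon^2)>\varepsilon/4.$$

Together, the $N$ curves contain at least $c\varepsilon^{-3}$ such steps.

**Passing to the algorithm.** Fix $\varepsilon$, put $b=1-\beta$, and let $k_0\to\infty$. Take $C=D=H$, $A=S=I$, $\delta=1/2$, $F=G=0$, $x_0=u$ and

$$T=(I+2^{-k_0}b^{-1}\mathcal M)^{-1}.$$

In epoch $k_0+k$ the step size is $\alpha=2^{-k_0-k}$. The point $\tilde X=X_k-(\alpha/b)Q_k$ satisfies $T\tilde X=X_k$. One step of (3.1) therefore maps $\tilde X(t)$ to

$$\tilde X(t)+\alpha\dot X_k(t)=\tilde X(t+\alpha)+o(\alpha).$$

The error is uniform in $t\ge0$, because $\dot X_k$ and $Q_k$ are uniformly continuous.

Each step is a $(1-\alpha)$-contraction, and the τ-lengths of the epochs tend to infinity. Hence the orbit ends epoch $k_0$ at $z_0+o(1)$. By induction, it follows $X_k$ within $o(1)$ during epoch $k_0+k$, and ends that epoch at $z_k+o(1)$. For large $k_0$ we obtain $J_{\varepsilon/5}(x)\ge c\varepsilon^{-3}$. Scaling by $1/2$ places the problem in $\mathcal P(1,1)$. □

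**Remark 3.4** The third power is a nonlinear effect. Take the parameters of Theorem 3.3(ii), and an anchored linear problem with $x_0=u$ and $\|u\|\le1$. Then $x_n=P_n(W)u$ for polynomials $P_n$.

For the scalar problem $W=\zeta$ with $|\zeta|=1$ and $u=1$, the reference points are $z_k=(1+2^k(1-\zeta))^{-1}$. Thus $\sum\sqrt{w_k}\lesssim1$ and $\sum\eta_k\lesssim1$, uniformly in $\zeta$. On level $k$ the orbit has length $O(1)$ and stays within $O(\eta_k)$ of $z_k$. So the squared increments of $P_n(\zeta)$ along any subsequence have a uniformly bounded sum. Unitary dilation and the spectral theorem, as in [16], transfer this bound to $P_n(W)u$. Hence $J_\varepsilon(x)\lesssim\varepsilon^{-2}$.

**Remark 3.5** The upper bounds use the monotonicity of $\beta_n,\lambda_n,\gamma_n$ only through (3.6). They remain valid when these three sequences oscillate but satisfy (3.6).

**Algorithm 3.6** ([7]) Given $x_0\in H_1$, set

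$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)TU^F_{\lambda_n}x_n.$$

**Corollary 3.7** *Fix $\rho\in[0,1)$. Let $\{\alpha_n\}$ and $\{\lambda_n\}$ be monotone and satisfy (C1) and (C3). Then Algorithm 3.6 has a uniform fluctuation bound on its problems in $\mathcal P(1-\rho,1)$ if and only if (D1) holds and $|\lambda_n-\lambda_\infty|=O(\sqrt{\alpha_n})$ for some finite $\lambda_\infty$.*

*Proof* Take $\beta_n=0$, $\gamma_n=1$, $\sigma=1$, $B=I$, $D=H_2$, $S=I$ and $G=0$ in Theorem 3.2. The test problems used for $\{\lambda_n\}$ have this form. □

**Algorithm 3.8** ([4]) With $C=H_1$ and $D=H_2$, set

$$x_{n+1}=\alpha_n\sigma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)T\big(x_n+\delta A^*(S-I)Ax_n\big).$$

**Corollary 3.9** *Let $\{\alpha_n\}$ and $\{\beta_n\}$ be monotone and satisfy (C1) and (C2). Then Algorithm 3.8 has a uniform fluctuation bound on its problems in every class $\mathcal P(\mu,L)$ if and only if (D1) holds. The same criterion holds for Halpern's iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$.*

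*Proof* Sufficiency is Theorem 3.2 with $F=G=0$ and constant resolvent parameters. Necessity is Step 6 with $\ell_j\equiv1$. □

## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Censor, Y, Segal, A: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587-600 (2009)
3. He, ZH, Du, WS: On hybrid split problem and its nonlinear algorithms. Fixed Point Theory Appl. **2013**, 47 (2013)
4. Zhu, LJ, Yao, Z, Liou, YC, Yao, Y: Superimposed algorithms for the split equilibrium problems and fixed point problems. J. Inequal. Appl. **2014**, 380 (2014)
5. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
6. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
7. Takahashi, S, Takahashi, W: Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. J. Math. Anal. Appl. **331**, 506-515 (2007)
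8. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454
9. Strong viscosity convergence and weight-dependent rates for countable W-mapping systems. arXiv:2612.42517
10. Neumann, E: Computational problems in metric fixed point theory and their Weihrauch degrees. arXiv:1506.05127
11. Körnlein, D: Quantitative strong convergence for the hybrid steepest descent method. arXiv:1610.00517
12. Kohlenbach, U, Pinto, P: Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981
13. Firmino, P, Leuştean, L: Quantitative results on a generalized viscosity approximation method. arXiv:2512.09968
14. Dumitru, N, Leuştean, L: Rates of metastability for a generalization of the Halpern iteration. arXiv:2611.27798
15. Kohlenbach, U, Safarik, P: Fluctuations, effective learnability and metastability in analysis. Ann. Pure Appl. Logic **165**, 266-304 (2014)
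16. Jones, RL, Ostrovskii, IV, Rosenblatt, JM: Square functions in ergodic theory. Ergod. Theory Dyn. Syst. **16**, 267-305 (1996)
17. Avigad, J, Rute, J: Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. arXiv:1203.4124
18. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
19. Feischl, M: Inf-sup stability implies quasi-orthogonality. arXiv:2008.12198
20. Feischl, M, Niederkofler, D: Quasi-orthogonality is a geometric property. arXiv:2611.25919
21. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82-90 (1967)
22. Helton, JW, McCullough, SA, Vinnikov, V: Noncommutative convexity arises from linear matrix inequalities. J. Funct. Anal. **240**, 105-191 (2006)
23. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
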